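# ON THE SHAPE OF THE CENTRAL PATH IN CONVEX SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We fix a strictly feasible linear matrix inequality $F(x)\ge 0$ of order $m$, with linearly independent coefficient matrices. We determine which curves are, up to reparametrization, the primal central path $\{x(\mu)\mid 0<\mu\le1\}$ of some differentiable convex objective with a given compact convex optimal set. A nonconstant curve whose cluster points lie in that set occurs if and only if two conditions hold: $\mathrm{Tr}(F(x)^{-1}F(y))<m$ whenever $x$ is on the curve and $y$ is a later point or an optimal one; and the curve, parametrized by the value of the barrier, is locally of Sobolev class $H^1$. For $1\le k\le\infty$, the objective can be chosen of class $C^{k+1}$ exactly when this parametrization is of class $C^k$. We apply this characterization to monotone variational inequalities, to the sets of primal cluster points, and to the comparison of central paths with geodesics.*

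Keywords: Convex semidefinite programming, central path, logarithmic barrier, cluster points, convex extension, monotone operator.

## 1. INTRODUCTION

Central paths have been studied since the early work on barrier methods, collected in the book of Fiacco and McCormick [6]. One adds to the objective a multiple of a barrier for the feasible set, and follows the minimizer as the multiple goes to zero. For linear objectives the resulting curves are very special. In linear programming they are arcs of algebraic curves whose equations are known [4]. In semidefinite programming they always converge, although not always to the analytic center of the optimal set [12].

Graña Drummond, Iusem and Svaiter [10] considered a differentiable convex objective subject to a linear matrix inequality $F(x)\ge0$. Under standard assumptions, they proved that the path exists exactly when the optimal set is nonempty and bounded. They also showed that the barrier and the objective are monotone along the path, that it stays bounded as the parameter decreases, and that its cluster points are optimal. Convergence for analytic data was obtained later by Graña Drummond and Peterzil [11].

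Beyond the analytic case, the shape of the path is known mainly through examples. Gilbert, Gonzaga and Karas [8] constructed central paths which oscillate with infinite variation, even for $C^\infty$ data. Bolte and Pauwels [3] interpolated sequences of planar level sets by convex functions of class $C^k$, with $k$ finite. They obtained a Tikhonov path of infinite length, and a divergent central path for a specially designed Legendre function.

Here we ask for a converse to the results of [10]: *given $F$, which curves are central paths?* We have not found this question in the literature. We answer it for the primal path with barrier parameter in $(0,1]$, up to reparametrization, under the assumptions of [10]. The monotonicity of $\det F$ must be strengthened to the inequality $\mathrm{Tr}(F(x)^{-1}F(y))<m$, where $m$ is the order of $F$ and $y$ is either later than $x$ or optimal. Apart from the optimality of its cluster points, a nonconstant path obeys exactly one further restriction: as a function of the barrier value, it is locally absolutely continuous with locally square integrable derivative. We also determine how smooth the objective can be.

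Three consequences follow. First, the central path of a continuous monotone operator with no feasible zero is, up to reparametrization, that of a convex objective with the same solution set. Second, we describe all possible sets of primal cluster points, for each $F$ and each optimal set. Third, we count the unit balls of the barrier metric needed to cover an arc of a path. This number can exceed the distance between the ends of a long arc by a factor of order $\sqrt m$, and by no more. For linear objectives on bounded sets, Nesterov and Nemirovski [15] obtained the factor $m^{1/4}$.

The closest earlier result that we know concerns gradient flows. Durand-Cartagena and Lemenant [5] showed that strongly self-contracted curves of class $C^{1,\alpha}$, $\alpha>1/2$, are gradient curves of convex functions. Like them, we first choose a parametrization and then extend values and gradients from the curve. For finite data, rescaling prescribed gradient directions so that they fit a convex function goes back to Afriat [1]. Our extension step adapts constructions of Azagra and Mudarra [2] and of Ghomi [7]. Trace inequalities of the above kind are familiar as necessary conditions for linear objectives (see [9]). The main new points are the integrability condition and a choice of parametrization, based on the maximal function, which works under exactly this condition.

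Section 2 contains the definitions and the characterization, and Section 3 its three consequences. Section 4 comments on the scope of the results.

## 2. THE CURVES WHICH ARE CENTRAL PATHS

Let $F(x):=F_0+\sum_{i=1}^n x_iF_i$, where the $F_i$ are real symmetric matrices of order $m$, and consider

$$\text{(NP)}\qquad \min f(x)\quad\text{s.t.}\quad F(x)\ge0 .$$

Matrix inequalities refer to the positive semidefinite order, $X\bullet Y:=\mathrm{Tr}(XY)$, and $|\cdot|$ is the Euclidean norm. Put $S:=\{x\mid F(x)\ge0\}$ and $S^\circ:=\{x\mid F(x)>0\}$. The following hypotheses are in force throughout.

**Assumptions**

A.1. $F_1,\dots,F_n$ are linearly independent.

A.2. $S^\circ$ is nonempty.

Then $S^\circ$ is the interior of $S$, and the barrier $\Phi(x):=-\log\det F(x)$ has a positive definite Hessian on $S^\circ$. For $x\in S^\circ$ we set

$$a(x,y):=\nabla\Phi(x)^\top(y-x)=m-F(x)^{-1}\bullet F(y).$$

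A bound on $F(x)^{-1}\bullet F(y)$ bounds the matrix $F(y)\ge0$. So, by A.1,

$$\{y\in S\mid a(x,y)\ge0\}\ \text{ is compact for each }x\in S^\circ. \tag{1}$$

We call $f$ *admissible* if it is a proper closed convex function, differentiable on its effective domain, this domain is open and meets $S^\circ$, and the optimal set $\mathrm{Sol}(f)$ of (NP) is nonempty and bounded. In this case, by [10, Th. 1, Props. 4 and 5], for each $\mu>0$ there is a unique $x(\mu)\in S^\circ$ such that

$$\nabla f(x(\mu))=-\mu\nabla\Phi(x(\mu)). \tag{2}$$

Moreover, $x(\mu)$ is bounded for $\mu\le1$, and its cluster points as $\mu\to0$ belong to $\mathrm{Sol}(f)$. By the *path* of $f$ we mean $x(\mu)$, $0<\mu\le1$. Any other range $0<\mu\le\bar\mu$ reduces to this one on dividing $f$ by $\bar\mu$.

A *normalized curve* is a continuous map $\gamma:[0,b)\to S^\circ$, with $0<b\le\infty$, such that

$$\Phi(\gamma(t))=\Phi(\gamma(0))+t .$$

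Its *cluster points* are taken as $t\to b$. It has *locally finite energy* if it is absolutely continuous, with square integrable derivative, on each $[0,T]$ with $T<b$. We say that an admissible $f$ *generates* $\gamma$ if $\gamma(t)=x(\mu(t))$ for some decreasing homeomorphism $\mu:[0,b)\to(0,1]$.

We will use two classical theorems. The first is that of Hardy and Littlewood [17, Ch. I]: if $u\in L^2[0,T]$ and $M(t)$ is the supremum of the averages of $|u|$ over the subintervals containing $t$, then $M\in L^2[0,T]$.

The second is Whitney's [18]. Let $A\subset\mathbb R^n$ be compact and $r\le\infty$. For each integer $0\le j\le r$, let $P_j$ be a field of symmetric $j$-linear forms on $A$. Suppose that, for all integers $j\le N\le r$,

$$P_j(y)-\sum_{i=0}^{N-j}\frac1{i!}P_{j+i}(x)[(y-x)^i,\cdot\,]=o(|y-x|^{N-j}) \tag{3}$$

uniformly for $x,y\in A$. Then some $g\in C^r(\mathbb R^n)$ satisfies $D^jg=P_j$ on $A$ for all $j$.

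Our first lemma shows that every nonconstant path can be normalized and has locally finite energy. It uses only the monotonicity of $\nabla f$.

**LEMMA 1:** *Let $x:(0,1]\to S^\circ$ be nonconstant, and suppose that $G(x(\mu))=-\mu\nabla\Phi(x(\mu))$ for a single-valued monotone map $G$. Then there is a decreasing homeomorphism $\mu:[0,b)\to(0,1]$ such that $\gamma(t):=x(\mu(t))$ is a normalized curve of locally finite energy. Moreover,*

$$a(\gamma(s),\gamma(t))>0\quad\text{for } s<t, \tag{4}$$

*and*

$$\int_0^t\nabla^2\Phi(\gamma)[\gamma',\gamma']\le-\log\mu(t). \tag{5}$$

*Proof:* Take $\mu_1<\mu_2$, $x=x(\mu_2)$ and $y=x(\mu_1)$. The monotonicity of $G$ and the convexity of $\Phi$ give

$$\mu_1(\nabla\Phi(y)-\nabla\Phi(x))^\top(y-x)\le(\mu_2-\mu_1)\,a(x,y)\le(\mu_2-\mu_1)(\Phi(y)-\Phi(x)). \tag{6}$$

Hence $x\neq y$ implies $0<a(x,y)\le\Phi(y)-\Phi(x)$. If $x=y$, then $(\mu_2-\mu_1)\nabla\Phi(x)=0$, so $x$ minimizes $\Phi$. The implication just proved then forces all earlier and all later points to equal $x$, which is excluded. Thus $\Phi(x(\mu))$ is strictly decreasing in $\mu$.

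For $\mu\in[\mu_0,1]$, with $\mu_0>0$, the points $x(\mu)$ lie in the convex set

$$\{z\in S^\circ\mid a(x(1),z)\ge0,\ \Phi(z)\le\Phi(x(\mu_0))\},$$

which is compact by (1). On this set $\Phi$ is Lipschitz and strongly convex. So, for parameters in $[\mu_0,1]$, (6) yields a constant $c$ such that

$$|y-x|^2\le c\,(\mu_2-\mu_1)(\Phi(y)-\Phi(x)).$$

In particular $x(\cdot)$ is locally Lipschitz, and $\mu\mapsto\Phi(x(\mu))-\Phi(x(1))$ is a homeomorphism onto an interval $[0,b)$. Let $\mu(\cdot)$ be its inverse. Then $\gamma$ is normalized and (4) holds.

On compact intervals we now have $|\gamma(t)-\gamma(s)|^2\le c(\mu(s)-\mu(t))(t-s)$. By the Cauchy-Schwarz inequality, the norms of the increments of $\gamma$ over disjoint intervals of total length $\delta$ add up to at most $\sqrt{c\delta}$. So $\gamma$ is locally absolutely continuous. Dividing (6) by $(t-s)^2$ and letting $t\downarrow s$, we get $\nabla^2\Phi(\gamma)[\gamma',\gamma']\le-\mu'/\mu$ almost everywhere. Since $-\log\mu$ is increasing, (5) follows, and hence $\gamma'$ is locally square integrable. □

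In the next three lemmas, $\gamma$ is any normalized curve of locally finite energy satisfying (4), and $0<T<b$. We look for a convex function whose gradient along $\gamma([0,T])$ is a negative multiple of $\nabla\Phi$. According to (5), the multiplier must decay at least at a rate comparable to $|\gamma'|^2$. We show that it suffices to replace $|\gamma'|$ by its maximal function and add a large constant to the rate.

**LEMMA 2:** *There is an integrable $w\ge0$ on $[0,T]$ such that, for all sufficiently large $\lambda>0$, the functions*

$$\nu(t):=\exp\Big(-\lambda t-\int_0^tw\Big),\qquad\psi(t):=\int_t^T\nu,\qquad \ell_s(y):=\psi(s)-\nu(s)\,a(\gamma(s),y)$$

*satisfy $\psi(s)<\nu(s)/\lambda$ and*

$$\ell_s(\gamma(t))<\ell_t(\gamma(t))=\psi(t)\quad\text{for all distinct } s,t\in[0,T]. \tag{7}$$

*If $\gamma$ is of class $C^1$, then $w$ can be taken constant, with $w\ge\nabla^2\Phi(\gamma)[\gamma',\gamma']$ on $[0,T]$.*

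*Proof:* Choose $L$ such that $\nabla^2\Phi\le2LI$ on the convex hull of $\gamma([0,T])$. Let $M$ be the maximal function of $|\gamma'|$; in the $C^1$ case let $M$ be instead the constant $\max_{[0,T]}|\gamma'|$. Put $w:=4LM^2$, which is integrable. The bound on $\psi$ holds because $\nu(u)\le\nu(s)e^{-\lambda(u-s)}$ for $u\ge s$.

Let $J$ be the interval with ends $s$ and $t$, and put $q:=|\gamma(t)-\gamma(s)|/|t-s|$. Taylor's formula gives $t-s-a(\gamma(s),\gamma(t))\le Lq^2(t-s)^2$. Since $\nu$ is decreasing, we obtain

$$\frac{\psi(t)-\ell_s(\gamma(t))}{\nu(s)}=a(\gamma(s),\gamma(t))-\int_s^t\frac{\nu(u)}{\nu(s)}du\ \ge\ \int_J\Big|1-\frac{\nu(u)}{\nu(s)}\Big|du-Lq^2(t-s)^2. \tag{8}$$

We have $M\ge q$ on $J$, and therefore

$$|\log(\nu(u)/\nu(s))|>z(u):=4Lq^2|u-s|\quad\text{for }u\in J\setminus\{s\}.$$

Note that $\int_Jz/2=Lq^2(t-s)^2$. Fix $\delta>0$ such that $4L\int|\gamma'|^2\le1$ over each subinterval of length at most $\delta$. There are three cases.

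If $t<s$, the last integrand in (8) exceeds $e^z-1\ge z/2$, and (7) follows.

If $s<t\le s+\delta$, then $z\le4Lq^2(t-s)\le4L\int_J|\gamma'|^2\le1$. The integrand exceeds $1-e^{-z}\ge z/2$, and (7) follows again.

If $t\ge s+\delta$, then (4) and compactness give $a(\gamma(s),\gamma(t))\ge\alpha$, with $\alpha>0$ independent of $s$, $t$ and $\lambda$. The middle expression in (8) exceeds $\alpha-1/\lambda$, so it suffices to take $\lambda\ge1/\alpha$. □

By the *tangent* of a function at a point we mean its first order Taylor polynomial there. When $\gamma$ is of class $C^1$, we always take $w$ constant as in Lemma 2.

**LEMMA 3:** *If $\gamma$ is of class $C^k$, $1\le k\le\infty$, there is $g_0\in C^{k+1}(\mathbb R^n)$ which has tangent $\ell_s$ and positive definite Hessian at $\gamma(s)$, for every $s\in[0,T]$.*

*Proof:* Put $P_0:=\psi$ and $P_1:=-\nu\nabla\Phi(\gamma)$. These are of class $C^k$. Since $\nabla\Phi(\gamma)^\top\gamma'=1$, we have $\gamma'\neq0$ and $P_1[\gamma']=P_0'$.

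For $v\ne0$, the map $P\mapsto P[v,\cdot\,]$ from symmetric $(j+1)$-linear forms to symmetric $j$-linear forms is onto, because it corresponds to differentiating homogeneous polynomials in the direction $v$. Its Moore-Penrose inverse thus depends smoothly on $v$. Hence, for the integers $1\le j\le k$, we can choose successively $P_{j+1}(t)$, of class $C^{k-j}$, such that

$$P_{j+1}[\gamma',\cdot\,]=P_j'. \tag{9}$$

For $j=1$, every solution of (9) satisfies

$$P_2[\gamma',\gamma']=\nu\,(\lambda+w-\nabla^2\Phi(\gamma)[\gamma',\gamma'])>0 .$$

Before choosing $P_3$, we add to $P_2$ a large constant multiple of $|\gamma'|^2I-\gamma'\gamma'^\top$. This preserves (9) and the smoothness of $P_2$, and by compactness makes $P_2$ positive definite on $[0,T]$.

Let $R_j(s,t)$ be the left hand side of (3) for $x=\gamma(s)$ and $y=\gamma(t)$. Then $R_j(s,s)=0$, and (9) gives $\partial_tR_j=R_{j+1}[\gamma'(t),\cdot\,]$ for $j<N$. Also $R_N=P_N(t)-P_N(s)$ tends to zero uniformly as $t-s\to0$. Repeated integration gives $R_j=o(|t-s|^{N-j})$ uniformly. Finally,

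$$|t-s|=|\Phi(\gamma(t))-\Phi(\gamma(s))|=O(|\gamma(t)-\gamma(s)|).$$

So (3) holds, and Whitney's theorem provides $g_0$. □

Every convex function with tangents $\ell_s$ lies above $p:=\max_{0\le s\le T}\ell_s$. To control the part of the curve beyond $T$, we need one which stays close to $p$.

**LEMMA 4:** *Let $B\subset\mathbb R^n$ be compact and $\varepsilon>0$. There is a convex $g\in C^1(\mathbb R^n)$, with tangent $\ell_s$ at $\gamma(s)$ for all $s\in[0,T]$, such that $g\le p+\varepsilon$ on $B$. If $\gamma$ is of class $C^k$, $1\le k\le\infty$, then $g$ can be taken of class $C^{k+1}$.*

*Proof:* Put $A:=\gamma([0,T])$. For the first assertion we follow the strategy of [2]. The function $p$ is convex and Lipschitz. By (7), $\ell_s$ alone attains the maximum at $\gamma(s)$, so $p$ is differentiable there, with tangent $\ell_s$. Using a partition of unity on $\mathbb R^n\setminus A$, choose $u$ smooth outside $A$ and such that

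$$p\le u\le p+\min\{\varepsilon,\mathrm{dist}(\cdot,A)^2\}.$$

These bounds make $u$ differentiable at the points of $A$ too. Add to $u$ the squared distance to a ball containing $A\cup B$, and let $g$ be the convex envelope of the resulting function $\tilde u$. Then $p\le g\le\tilde u$.

Since $\tilde u$ grows superlinearly, each $x$ is a finite convex combination $\sum\theta_ix^i$ with $g(x)=\sum\theta_i\tilde u(x^i)$. Therefore $g(x+v)\le\sum\theta_i\tilde u(x^i+v)$, with equality at $v=0$. A convex function touched from above by a differentiable function is differentiable at the contact point. Hence $g$ is differentiable everywhere and, being convex, of class $C^1$. Its other properties follow from $p\le g\le\tilde u$.

Now let $\gamma$ be of class $C^k$ and take $g_0$ from Lemma 3. Let $U_\delta$ be the closed $\delta$-neighborhood of $A$, and put $g_\delta:=g_0-\delta|\cdot|^2$. We claim that, for small $\delta>0$,

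$$g_\delta(y)\ge g_\delta(x)+\nabla g_\delta(x)^\top(y-x)\quad\text{for all }x,y\in U_\delta .$$

Indeed, choose $\rho>0$ with $\nabla^2g_0>0$ on $U_{2\rho}$. If $|y-x|\le\rho$ and $\delta$ is small, the segment $[x,y]$ lies in $U_{2\rho}$, where $\nabla^2g_\delta>0$. For $|y-x|\ge\rho$, the claim follows from the strict inequality (7), by continuity and compactness.

Let $p_\delta$ be the maximum of the tangents of $g_\delta$ at the points of $U_\delta$. It is convex, equals $g_\delta$ on $U_\delta$, and tends to $p$ uniformly on $B$ as $\delta\to0$. Fix $\delta$ so that, in addition, $p_\delta+\delta|\cdot|^2\le p+\varepsilon/2$ on $B$.

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ near $A$, and supported in the interior of $U_\delta$. Let $q_\eta$ be the mollification of $p_\delta$ at scale $\eta$, which is smooth and convex. Gluing as in [7], put

$$g:=q_\eta+\chi\,(p_\delta-q_\eta)+\delta|\cdot|^2 .$$

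The middle term is of class $C^{k+1}$ and tends to zero in the $C^2$ norm as $\eta\to0$. Thus, for small $\eta$, $g$ is convex and $g\le p+\varepsilon$ on $B$. Near $A$ we have $g=g_0$. □

We come to the main theorem. By Lemma 1, it covers every nonconstant path.

**THEOREM 5:** *Let $\gamma:[0,b)\to S^\circ$ be a normalized curve and $C\subset S$ a nonempty compact convex set. Under A.1 and A.2, these three conditions are equivalent:*

1. *$\gamma$ is generated by an admissible $f$ with $\mathrm{Sol}(f)=C$;*
2. *$\gamma$ has locally finite energy, its cluster points belong to $C$, and*
$$F(\gamma(s))^{-1}\bullet F(y)<m\quad\text{for all } s\in[0,b)\text{ and all } y\in C\cup\gamma((s,b)); \tag{10}$$
3. *$\gamma$ is generated by a convex $f\in C^1(\mathbb R^n)$ whose set of unconstrained minimizers is $C$.*

*If they hold and $1\le k\le\infty$, then the function $f$ in Condition 1, or in Condition 3, can be chosen of class $C^{k+1}$ if and only if $\gamma$ is of class $C^k$.*

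*Proof:* Clearly Condition 3 implies Condition 1.

Assume Condition 1. The cluster points are optimal. Lemma 1, with $G=\nabla f$, shows that the energy is locally finite and that (10) holds for $y\in\gamma((s,b))$. For $y\in C$, the gradient inequality and (2) give

$$\mu\,a(x(\mu),y)\ge f(x(\mu))-f(y)\ge0. \tag{11}$$

By (4) and (2), $\nabla f(x(\mu))\ne0$, so the interior point $x(\mu)$ is not optimal. Hence the last inequality is strict, and Condition 2 holds.

If moreover $f$ is of class $C^{k+1}$, the implicit function theorem applied to (2) shows that $x(\cdot)$ is of class $C^k$, with

$$\frac{d}{d\mu}\Phi(x(\mu))=-\nabla\Phi^\top(\nabla^2f+\mu\nabla^2\Phi)^{-1}\nabla\Phi<0 .$$

Therefore $\gamma$ is of class $C^k$.

Now assume Condition 2. We will establish Condition 3 with $f$ of class $C^r$, where $r=1$ in general and $r=k+1$ if $\gamma$ is of class $C^k$. By (1) and (10), $\gamma$ is bounded. Since its cluster points lie in $C$, the set $C\cup\gamma([T,b))$ is compact for every $T\in[0,b)$. Fix a convex $h\in C^\infty(\mathbb R)$ with $h=0$ on $(-\infty,0]$ and $0<h'<1$ on $(0,\infty)$.

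We first treat an initial piece of the curve. Take $0<\tau<T<b$ and $B:=C\cup\gamma([T,b))$. For $y\in B$, (10) gives $a(\gamma(s),y)\ge0$ when $s\le T$. By compactness, it also gives $a(\gamma(s),y)\ge\beta$ when $s\le\tau$, for a constant $\beta>0$. Apply Lemma 2 with $\lambda\ge1/\beta$. On $B$ we have

$$\ell_s<\nu(s)(1/\lambda-\beta)\le0\quad(s\le\tau),\qquad\qquad\ell_s\le\psi(s)<\psi(\tau)\quad(\tau<s\le T).$$

Since $\psi(\tau)>0$, it follows that $\max_Bp<\psi(\tau)$. Lemma 4 provides a convex $g\in C^r(\mathbb R^n)$ with tangents $\ell_s$ and with $g<\psi(\tau)$ on $B$.

The function $f_\tau:=h(g-\psi(\tau))$ is convex and nonnegative. It is positive on $\gamma([0,\tau))$ and vanishes on $C\cup\gamma([\tau,b))$. Furthermore,

$$\nabla f_\tau(\gamma(t))=-\mu_\tau(t)\nabla\Phi(\gamma(t))\quad\text{for all }t\in[0,b),$$

where $\mu_\tau(t):=h'(\psi(t)-\psi(\tau))\nu(t)\in(0,1)$ for $t<\tau$, and $\mu_\tau(t):=0$ for $t\ge\tau$. The function $\mu_\tau$ is continuous.

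Next take $\tau_j\uparrow b$ and put $\bar f:=\sum_j\varepsilon_jf_{\tau_j}$. The $\varepsilon_j>0$ are chosen summable, and so small that the series converges in $C^r$ on compact sets. Then $\bar f$ is convex, nonnegative, zero on $C$ and positive on the curve, and

$$\nabla\bar f(\gamma(t))=-\mu(t)\nabla\Phi(\gamma(t)),\qquad\mu:=\sum_j\varepsilon_j\mu_{\tau_j}. \tag{12}$$

The function $\mu$ is continuous and positive, and tends to zero as $t\to b$. Rescaling, we may assume $\mu(0)=1$.

It remains to remove the minimizers outside $C$. Choose countably many affine functions $e_j$, each negative on $C$, such that at every point outside $C$ one of them is positive. Put $E:=C\cup\gamma([0,b))$. The function $\bar f$ is positive on the compact set $E\cap\{e_j\ge0\}$. So, after multiplying $e_j$ by a small positive number, we have $e_j\le\bar f$ on $E$. Define

$$f:=\bar f+\sum_j\eta_j\,h(e_j-\bar f),$$

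where $\eta_j>0$, $\sum\eta_j\le1$, and the series converges in $C^r$ on compact sets.

The map $(u,v)\mapsto u+h(v-u)$ is convex and nondecreasing in each variable. Hence each $\bar f+h(e_j-\bar f)$ is convex, and so is $f$, which is a convex combination of these functions and $\bar f$. The function $f$ vanishes on $C$, is positive elsewhere, and has the same gradient as $\bar f$ on $E$. Thus $f$ is admissible, and (12) says that $\gamma(t)=x(\mu(t))$. Since $\gamma$ is injective, so is $\mu$, which is therefore a decreasing homeomorphism onto $(0,1]$. □

The energy condition does not follow from (10). Take $F(x)=\mathrm{diag}(x_1,x_2)$, $C=\{0\}$ and

$$\gamma(t)=e^{-t/2}\big(e^{\varphi(t)},e^{-\varphi(t)}\big),\quad t\ge0,\qquad\text{where }|\varphi(t)-\varphi(s)|\le|t-s|^{1/2}.$$

This normalized curve converges to $0$, and for $s<t$,

$$F(\gamma(s))^{-1}\bullet F(\gamma(t))=2e^{-(t-s)/2}\cosh(\varphi(t)-\varphi(s))<2 .$$

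So it is a central path exactly when $\varphi$ is locally of class $H^1$. The choice $\varphi(t)=|t-1|^{1/2}$ is excluded. In contrast, every primitive of a function in the unit ball of $L^2(0,\infty)$ occurs, even if that function is essentially unbounded on every interval.

## 3. POSSIBLE BEHAVIOR OF THE CENTRAL PATH

We begin with variational inequalities, whose central paths were studied in [13]. Given $G:S\to\mathbb R^n$, let

$$\mathrm{VI}(G):=\{y\in S\mid G(y)^\top(z-y)\ge0\text{ for all }z\in S\}.$$

A monotone map can be far from any gradient. Nevertheless, if it has no zero in $S$, it produces no new curve.

**PROPOSITION 6:** *Let $G:S\to\mathbb R^n$ be continuous and monotone, with no zero in $S$. Suppose that for each $\mu\in(0,1]$ there is $x(\mu)\in S^\circ$ with $G(x(\mu))=-\mu\nabla\Phi(x(\mu))$. Then $x(\cdot)$ is a reparametrization of the path of an admissible $f\in C^1(\mathbb R^n)$ with $\mathrm{Sol}(f)=\mathrm{VI}(G)$.*

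*Proof:* If $x(\cdot)$ were constant, its value would be a zero of $G$. So Lemma 1 applies, and $x(\cdot)$ is bounded by (1) and (4). The set $C:=\mathrm{VI}(G)$ is closed and convex, because $G$ is continuous and monotone. For $z\in S$,

$$G(x(\mu))^\top(z-x(\mu))=-\mu\,a(x(\mu),z)\ge-m\mu,$$

so all cluster points belong to $C$. In particular $C\neq\emptyset$. For $y\in C$,

$$\mu\,a(x(\mu),y)=G(x(\mu))^\top(x(\mu)-y)\ge G(y)^\top(x(\mu)-y)>0 .$$

The last inequality holds because the nonconstant affine function $G(y)^\top(\cdot-y)$ is nonnegative on $S$, and $x(\mu)$ is interior. Hence $C$ is compact by (1), and Condition 2 of Theorem 5 holds. □

The hypothesis on zeros cannot be dropped. Let $S$ be the unit disc, represented by matrices of order 2 with $\det F(x)=1-|x|^2$. Let $G(x)=Q(x-x^*)$, where $Q$ is the rotation by a right angle and $0<|x^*|<1$. The central points are $(Q+\sigma I)^{-1}Qx^*$ with $\sigma>0$, and they converge to $x^*$ along the circle $x^\top(x^*-x)=0$. Thus $a(x(\mu),x^*)=0$, in violation of (10).

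We turn to cluster points. Fix a nonempty compact convex set $C\subset S$. For $x\in S$ define

$$\Theta(x):=\max_{y\in C}F(x)^+\bullet F(y)$$

if the range of $F(x)$ contains that of $F(y)$ for all $y\in C$, and $\Theta(x):=+\infty$ otherwise. Here $X^+$ is the Moore-Penrose inverse of $X$. Completing squares gives

$$\Theta(x)=\sup_{y\in C,\ W\in\mathbb R^{m\times m}}\big\{2\,\mathrm{Tr}(W^\top F(y)^{1/2})-\mathrm{Tr}(W^\top F(x)W)\big\}.$$

So $\Theta$ is convex and lower semicontinuous on $S$, and the set

$$R(C):=\{x\in C\mid\Theta(x)\le m\}$$

is compact and convex.

The range $V$ of $F(x)$ is the same for all $x$ in the relative interior of $C$, and it contains the range of $F(y)$ for all $y\in C$. Let $x^C$ maximize over $C$ the determinant of the restriction of $F(x)$ to $V$. (If $V=\{0\}$, then $C$ is a single point.) The first order optimality condition gives

$$\Theta(x^C)=\dim V. \tag{13}$$

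Note that $\dim V=m$ if and only if $C$ meets $S^\circ$.

**PROPOSITION 7:** *A set $K$ is the set of cluster points of the path of an admissible $f$ with $\mathrm{Sol}(f)=C$ if and only if $K$ is a nonempty compact connected subset of $R(C)$. In that case $f$ can be chosen in $C^\infty(\mathbb R^n)$.*

*Proof:* A path is bounded and continuous, so its cluster set is nonempty, compact and connected. By (11), which holds for constant paths too, $\Theta(x(\mu))\le m$. The lower semicontinuity of $\Theta$ gives $K\subset R(C)$.

For the converse, suppose first that $\dim V=m$. Then $x\in R(C)$ means that $x\in C\cap S^\circ$ and $a(x,y)\ge0$ for all $y\in C$, that is, $x=x^C$. Hence any smooth convex function whose set of minimizers is $C$ will do, for instance $\sum\eta_jh(e_j)$ in the notation of the proof of Theorem 5.

Suppose that $\dim V<m$. Since $\Theta$ is convex and finite on $S^\circ$, (13) shows that a small step from $x^C$ towards a point of $S^\circ$ gives $x^0\in S^\circ$ with $\Theta(x^0)<m$.

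As $K$ is compact and connected, for each $j$ it contains a finite $1/j$-dense chain with steps at most $1/j$, starting and ending at a fixed point of $K$. Concatenate these chains, and run smoothly through each successive segment in unit time, with the same speed profile, vanishing near both ends. This gives a $C^\infty$ map $v:[0,\infty)\to\mathrm{conv}\,K$ with cluster set $K$ and with $v'(t)\to0$. Let $\xi$ solve

$$\xi'=v-\xi,\qquad\xi(0)=x^0 .$$

From $(\xi-v)'=-(\xi-v)-v'$ we get $\xi-v\to0$, so the cluster set of $\xi$ is $K$. For $s<t$,

$$\xi(t)=e^{s-t}\xi(s)+(1-e^{s-t})\,v_{s,t},$$

where $v_{s,t}$ is an average of values of $v$, and so belongs to $R(C)$.

Taking $s=0$, we see that $\xi(t)\in S^\circ$ and $\Theta(\xi(t))<m$. This means that $a(\xi(t),y)>0$ for all $y\in C$. Consequently,

$$a(\xi(s),\xi(t))=(1-e^{s-t})\,a(\xi(s),v_{s,t})>0,\qquad(\Phi\circ\xi)'=a(\xi,v)>0 .$$

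Thus $\xi$ can be reparametrized as a normalized $C^\infty$ curve satisfying Condition 2 of Theorem 5. □

For example, let $S=[-1,1]^2$, described by its four linear inequalities, and let $C$ be the edge $x_2=1$. On this edge $\Theta(x)=1+2/(1-|x_1|)$. So the possible cluster sets are exactly the points and closed subintervals of its middle third. We can also say when convergence is guaranteed.

**COROLLARY 8:** *The paths of all admissible objectives with optimal set $C$ converge if and only if $C$ is a single point or meets $S^\circ$. The paths of all admissible objectives converge if and only if the boundary of $S$ contains no nondegenerate segment. Both statements remain true if only $C^\infty$ objectives are considered.*

*Proof:* If $C$ is a single point or meets $S^\circ$, then $R(C)=\{x^C\}$. Otherwise $\Theta(x^C)<m$, and the restriction of $\Theta$ to $C$ is continuous at $x^C$. So $R(C)$ is a neighborhood of $x^C$ in $C$ and contains a segment, to which Proposition 7 applies. The second statement follows from the first. □

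Our last result measures how far a path can be from a geodesic. Let $d$ be the Riemannian distance on $S^\circ$ defined by the local norms $\|v\|_x:=(\nabla^2\Phi(x)[v,v])^{1/2}$. With $\rho:=\|y-x\|_x$, we have the standard inequalities (see [14, Ch. 4] and [16])

$$\Phi(y)-\Phi(x)-a(x,y)\ge\rho-\log(1+\rho),\qquad|\Phi(y)-\Phi(x)|\le\sqrt m\,d(x,y), \tag{14}$$

and $d(x,y)\le-\log(1-\rho)$ if $\rho<1$. For two points $x$, $y$ of a path, let $N(x,y)$ be the least number of closed $d$-balls of radius $1$ which cover the arc between them.

**PROPOSITION 9:** *Any two points $x$, $y$ on the path of an admissible objective satisfy*

$$N(x,y)\le1+11\sqrt m\,d(x,y).$$

*For each $m\ge3$, with $n=m-1$ and $F(x)=\mathrm{diag}(x_1,\dots,x_n,1-\sum_ix_i)$, there is an admissible $C^\infty$ objective whose path contains points $x$, $y$ with $d(x,y)$ arbitrarily large and*

$$N(x,y)\ge\tfrac18\sqrt m\,d(x,y).$$

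*Proof:* We may assume that the path is nonconstant; let $\gamma$ be its normalization. Suppose $0\le t-s\le1/11$, and put $\rho=\|\gamma(t)-\gamma(s)\|_{\gamma(s)}$. By (4) and (14),

$$\rho-\log(1+\rho)\le\tfrac1{11}<\tfrac12-\log\tfrac32 .$$

Hence $\rho<1/2$ and $d(\gamma(s),\gamma(t))<1$. It follows that $N(x,y)\le1+11|\Phi(y)-\Phi(x)|$, and (14) gives the upper bound.

For the lower bound, let $\sigma:\mathbb R\to\mathbb R^n$ be the unit speed staircase which decreases one coordinate by $1$ on each interval $[j,j+1]$, $j\in\mathbb Z$, taking the coordinates in cyclic order. Let $\zeta$ be its convolution with a smooth probability density supported in $[-1/10,1/10]$. Then $|\zeta-\sigma|\le1/10$, the entries of $\zeta'$ are nonpositive with sum $-1$, and $\zeta_i(t+n)=\zeta_i(t)-1$. Put

$$\xi_i(t):=\frac1{2n}\,e^{\zeta_i(t)-\zeta_i(0)},\qquad t\ge0 .$$

This curve lies in the box $(0,1/(2n)]^n$ and converges to $0$. For $x$ in the box,

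$$a(x,y)=\sum_i(x_i-y_i)\Big(\frac1{x_i}-\frac1{1-\sum_jx_j}\Big),$$

and the second factors are positive. Therefore $(\Phi\circ\xi)'>0$, and the normalization of $\xi$ satisfies (10) with $C=\{0\}$. By Theorem 5, it is generated by a $C^\infty$ objective.

In the coordinates $\log x_i$, the local norm is at least the Euclidean norm on all of $S^\circ$. On the box it is at most $\sqrt{1+1/n}$ times the Euclidean norm. So, for $x=\xi(0)$ and $y=\xi(kn)$, with $k$ a positive integer,

$$k\sqrt n\le d(x,y)\le k\sqrt m .$$

For integers $i<j$, the vector $\sigma(j)-\sigma(i)$ has integer entries whose absolute values add up to $j-i$. Its norm is thus at least $\sqrt{j-i}$. Hence the points $\xi(0),\xi(5),\xi(10),\dots$ are at mutual distances at least $\sqrt5-1/5>2$, and no unit ball contains two of them. Since $n\ge2m/3$, we conclude that

$$N(x,y)\ge\frac{kn}5\ge\frac{km}8\ge\frac{\sqrt m}8\,d(x,y).\qquad\square$$

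In this example the feasible set is bounded, and $x$ stays fixed while $d(x,y)\to\infty$. So the factor $m^{1/4}$ of [15] does not extend to convex objectives, even for arcs starting at the analytic center.

## 4. FINAL REMARKS

1. Theorem 5 prescribes the primal curve and the optimal set. It does not prescribe the parametrization by $\mu$, nor the behavior as $\mu\to\infty$. The objectives that we construct have zero gradient on $C$. Their dual paths $Z(\mu)=\mu F(x(\mu))^{-1}$ therefore tend to zero, since for $z\in S^\circ$
$$F(z)\bullet Z(\mu)=m\mu+\nabla f(x(\mu))^\top(z-x(\mu))\to0 .$$
We leave open which curves and cluster sets occur when the dual cluster points are required to be nonzero.

2. The proof of Theorem 5 uses little about the determinant. Apart from the existence of the path and the optimality of its cluster points, it needs a smooth $\Phi$ with positive definite Hessian, and it uses (1) to obtain boundedness. For $\Phi(x)=|x|^2/2$ on $\mathbb R^n$, boundedness comes instead from the compactness of the level sets and from $a(x,y)\le\Phi(y)-\Phi(x)$. The same proof thus characterizes the Tikhonov regularization paths of differentiable convex functions with a nonempty compact set of minimizers, with (10) replaced by $\gamma(s)^\top(y-\gamma(s))>0$.
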